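\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathbf{d}}

\title{Flow Matching Without Convexity:\\ Exact Measure Transport by Admissible Feedback\\ for Tame Interpolations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching converts a random open-loop trajectory into a feedback law by averaging the controls used at each state. This gives an admissible feedback when the system is control-affine and the control set is closed and convex. We remove affinity and convexity for \emph{tame} interpolations, a class that includes finite-dimensional real-analytic families of trajectories and their finite concatenations. Consider
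\[
\dot x=f(x,u),\qquad u\in U,
\]
with $f$ continuous and $U$ closed, for instance finite. For every tame interpolation and every latent distribution satisfying the usual integrability condition, we obtain a Borel feedback \emph{with values in $U$} and a closed-loop process with exactly the given initial and terminal laws. The marginals can be preserved on any closed Lebesgue-null set of times, while the law of the whole trajectory changes arbitrarily little. Neither controllability nor regularity of the measures is assumed.

We also show that the marginals cannot in general be preserved on a set of times of positive measure, and that analyticity cannot be weakened to smoothness. There is a $C^\infty$ control-affine system on $\R^4$ with $U=\{0,1\}$, and two measures joined by constant open-loop controls, that no $U$-valued Borel feedback joins.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,liu,albergo} builds a velocity field between two probability measures from sample paths that join them. In control theory it offers a passage from open-loop plans to feedback. This paper studies that passage for systems
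\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U\subseteq\R^m,\qquad t\in I=[0,T],
\end{equation}
whose velocity sets $f(x,U)$ need not be convex. Switched systems, on--off actuators and vehicles of fixed speed are of this kind. Under a feedback $u(t,x)$, the law of the state obeys
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla\cdot\big(f(x,u(t,x))\,\mu_t\big)=0 .
\end{equation}

\begin{problem}[Measure transport by admissible feedback]\label{prb}
Suppose that a random trajectory of \eqref{eq:sys} has initial law $\mu_0$ and terminal law $\mu_T$. Find a Borel feedback $u:I\times\Rd\to U$ for which \eqref{eq:ce} has a solution joining $\mu_0$ to $\mu_T$.
\end{problem}

Our starting point is the flow matching theorem of Elamvazhuthi \cite[Theorems 4.1 and 4.4, Corollary 4.2]{source}. There, an interpolation map $S$ and a latent distribution $\gamma$ define a random trajectory--control pair $(X_t,U_t)$. If $f$ is affine in $u$ and the controls are integrable, the laws of $X_t$ solve \eqref{eq:ce} for $u(t,x)=\E[U_t\mid X_t=x]$. This answers Problem~\ref{prb} when $U$ is closed and convex. Affinity is needed for the averaged control to produce the averaged velocity, and convexity is needed for it to lie in $U$.

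The earlier controllability theorem of \cite{ello} also concerns affine systems, as do the flow matching constructions in \cite{mei,morteza,notes}. Convexity is likewise a hypothesis in the equivalence of open-loop and feedback formulations proved in \cite{clos}. Exact transport by smooth feedback is known for controllable driftless systems with unconstrained controls and regular data \cite{ac,cv}. For nonconvex problems, relaxation theorems such as that of \cite{bf} reach the target only approximately. The purification theorem of Dvoretzky, Wald and Wolfowitz \cite{dww} is exact, but it preserves finitely many integrals against fixed atomless measures. In Problem~\ref{prb} the terminal law imposes infinitely many constraints, and the state distribution itself changes with the control. We know of no earlier exact result for general nonconvex systems without a controllability hypothesis.

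Several of our tools have a history. The Baire category method for nonconvex differential inclusions is due to Cellina \cite{cellina} and to De Blasi and Pianigiani \cite{dp}. Bounding a sum of regression losses by the decrease of a potential is the pattern of the analysis of rectified flow in \cite{liu}. The potential there is the kinetic energy, and the decrease comes from averaging. We need a different potential and a different operation. Our counterexample uses a smooth penalty coordinate to constrain trajectories, a familiar device in the comparison of smooth and analytic control systems \cite{sussmann}. Its successive elimination of all freedom in a measurable flow is inspired by Kun's construction \cite{kun}.

\section*{Contributions}

\begin{enumerate}
\item \textbf{Flow matching without affinity or convexity.}
For continuous $f$, closed $U$ and a tame interpolation with an integrability bound, we solve Problem~\ref{prb} exactly (Theorem~\ref{thm:main}). The marginals are preserved on any prescribed closed null set of times. The closed-loop process also approximates the law of the entire interpolating trajectory, which averaging does not do in general, even in the convex case.

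\item \textbf{Analytic systems and bang-bang feedback.}
For analytic systems with linear growth and a compact semialgebraic control set, transport by piecewise constant open-loop controls implies transport by feedback (Corollary~\ref{cor:analytic}). A bang-bang principle for linear systems follows (Corollary~\ref{cor:bang}).

\item \textbf{Sharpness.}
Compared with \cite{source}, our theorem has two restrictions: the matching times form a null set, and the interpolation is tame. Neither can be dropped (Proposition~\ref{prop:null} and Theorem~\ref{thm:smooth}). In particular, Problem~\ref{prb} can be unsolvable for a $C^\infty$ system and a $C^\infty$ interpolation.
\end{enumerate}

\section{Flow Matching: From Averaging to Separation}\label{sec:idea}

This section explains the idea informally.

\subsection{The failure of averaging}

Take $\dot x=u$ on $\R$ with $U=\{-1,1\}$, and let
\begin{equation}\label{eq:example}
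X_t=X_0+t\,\xi,
\end{equation}
where $X_0$ is standard Gaussian and $\xi$ is an independent uniform sign. Flow matching returns $\E[\xi\mid X_t=x]=\tanh(tx)$, which never belongs to $U$. The cause is that two populations with different velocities occupy the same states.

\subsection{Separating the trajectories}

Suppose that each particle in \eqref{eq:example} makes a short detour onto a line $x=p+t\xi$ with $p$ rational, and undoes the detour near the final time. Countably many lines cross at only countably many times. Between the detours the velocity is therefore a function of time and state, and nothing is left to average.

For a general system, a trajectory may be the only one between its endpoints, so it cannot be moved by itself. We obtain the necessary freedom from the overlap. Trajectories that meet can exchange their futures without changing any marginal. Two exchanges in quick succession create a short detour. Detours of random duration supply many free parameters, whereas fixing the two endpoints costs at most $2d$ of them. We spend the rest on making coordinates of the latent variables rational. The time integral of the number of irrational coordinates then drops, in expectation, by essentially at least the regression loss. Since this quantity is bounded, the loss must become small.

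\section{Notation and Preliminaries}

\begin{assumption}\label{asm}
The set $U\subseteq\R^m$ is nonempty and closed, and $f:\Rd\times U\to\Rd$ is continuous.
\end{assumption}

Let $\Omega$ be the set of pairs $(\omega,\alpha)$ with $\omega:I\to\Rd$ absolutely continuous, $\alpha:I\to U$ measurable, and $\dot\omega=f(\omega,\alpha)$ almost everywhere. Controls that agree almost everywhere are identified. We use the metric
\[
\rho\big((\omega,\alpha),(\omega',\alpha')\big)=\min\Big\{1,\ \|\omega-\omega'\|_\infty+\|\dot\omega-\dot\omega'\|_{L^1}+\int_I\min\{1,|\alpha-\alpha'|\}\,dt\Big\}.
\]
Passing to almost everywhere convergent subsequences shows that $\Omega$ is closed in $W^{1,1}\times L^0$, so it is complete and separable. The $1$-Wasserstein distance $\dd$ associated with $\rho$ is a complete metric on $\cP(\Omega)$ that induces weak convergence. We write $e_t(\omega,\alpha)=\omega(t)$ and
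\[
\Lambda(\omega,\alpha)=\int_I\frac{|\dot\omega(t)|}{1+|\omega(t)|}\,dt .
\]
Both maps are continuous. We set $\dot\omega(t)=0$ where the derivative does not exist.

A \emph{solution} of \eqref{eq:ce} is a weakly continuous curve of probability measures that satisfies the equation in distributions and for which $|f(x,u(t,x))|/(1+|x|)$ is integrable against $d\mu_t\,dt$. By the \emph{superposition principle} \cite[Theorem 3.4]{ambrosio}, every solution is the family of marginals of a probability measure on integral curves of $f(x,u(t,x))$.

By \emph{measurable selection} we mean the following consequence of the Jankov--von Neumann theorem \cite[Theorem 18.1]{kechris}. If a Borel subset of a product of two standard Borel spaces has nonempty sections over almost every point of the first factor, for a given finite measure, then it contains the graph of a Borel map over a set of full measure.

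For a compact interval $W\subseteq I$ and $P\in\cP(\Omega)$, the \emph{regression loss} is
\[
\cR_W(P)=\inf_{w}\int_\Omega\int_W\min\{1,|\dot\omega(t)-w(t,\omega(t))|\}\,dt\,dP,
\]
where $w$ ranges over Borel maps $W\times\Rd\to\Rd$.

Fix an o-minimal expansion of the real field. \emph{Definable} means definable in it with real parameters. The reader may take the globally subanalytic sets, which include semialgebraic sets and graphs of analytic functions restricted to compact boxes. Definable sets are Borel and are closed under finite Boolean operations, products and projections. We need two standard consequences of cell decomposition \cite[Chapters 3, 4 and 7]{vdd}, \cite[Section 4]{vdm}.
\begin{enumerate}
\item[(O1)] A definable Lebesgue-null subset of $\R^k$ is covered by finitely many sets of the form $\{y:y_i=\psi(y_1,\dots,y_{i-1})\}$ with $\psi$ Borel. For $i=1$, $\psi$ is a constant.
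\item[(O2)] Given finitely many definable maps on a definable set, the set has a finite partition into definable $C^1$ submanifolds on which each of the maps is $C^1$ and has constant rank.
\end{enumerate}

\begin{definition}[Tame Interpolation]
A map $S=(S^\omega,S^u):M\to\Omega$ is \emph{tame} if $M$ is a disjoint union of countably many definable sets $M_j\subseteq\R^{n_j}$ such that, for every $j$, the map $S$ is continuous on $M_j$ and $(t,p)\mapsto S^\omega_t(p)$ is definable on $I\times M_j$.
\end{definition}

For example, let $M$ be a second countable analytic manifold, let $S^\omega$ be analytic near $I\times M$, and let $S^u$ be continuous on $I\times M$. Cover $M$ by countably many compact coordinate boxes. On their disjoint union $S$ is tame, and every probability measure on $M$ lifts to that union. This includes the minimum energy and pole placement interpolants of \cite{source}.

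A \emph{code} is a tuple $c=(\tau_1,\dots,\tau_k;p_0,\dots,p_k)$, with $k=k(c)\ge0$ and $p_i\in M$, such that
\[
0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=T,\qquad S^\omega_{\tau_i}(p_{i-1})=S^\omega_{\tau_i}(p_i)\quad(1\le i\le k).
\]
The times $\tau_1,\dots,\tau_k$ are its \emph{junctions}. Consecutive parameters may be equal. Put $p_c(t)=p_i$ on $[\tau_i,\tau_{i+1})$ and $p_c(T)=p_k$. Let $\Pi(c)=(\omega_c,\alpha_c)\in\Omega$ be the pair that follows $S(p_i)$ on the \emph{arc} $[\tau_i,\tau_{i+1})$, and let $\cC$ be the set of codes. Suppose that $S$ is tame. Once $k$ and the pieces $M_j$ containing the parameters are fixed, the codes form a definable set, on which $\Pi$ is continuous and $\omega_c(t)$ is definable. Thus $\Pi:\cC\to\Omega$ is again tame.

\section{Analysis}

We first state the main theorem. Its proof rests on a descent step and on three auxiliary propositions proved in the Appendix.

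\begin{theorem}[Flow Matching with Nonconvex Control Constraints]\label{thm:main}
Let Assumption~\ref{asm} hold, let $S:M\to\Omega$ be tame, and let $\gamma\in\cP(M)$ satisfy
\begin{equation}\label{eq:int}
\Lambda_0:=\int_M\Lambda(S(p))\,d\gamma(p)<\infty .
\end{equation}
Set $\mu_t=(S^\omega_t)_\#\gamma$. For every closed set $D\subseteq I$ and every $\varepsilon>0$, there are $\mathbb P\in\cP(\Omega)$ and a Borel feedback $u:I\times\Rd\to U$ with the following properties.
\begin{enumerate}
\item[(i)] The marginals $\tilde\mu_t=(e_t)_\#\mathbb P$ satisfy $\tilde\mu_t=\mu_t$ for every $t\in D$.
\item[(ii)] $\dd(\mathbb P,S_\#\gamma)<\varepsilon$ and $\int\Lambda\,d\mathbb P\le\Lambda_0+\varepsilon$.
\item[(iii)] $\mathbb P$-almost surely, $\dot\omega(t)=f(\omega(t),u(t,\omega(t)))$ for almost every $t\in I\setminus D$.
\end{enumerate}
If $D$ is Lebesgue-null, then $\tilde\mu_t$ solves \eqref{eq:ce} with the feedback $u$. In particular, $D=\{0,T\}$ gives a solution of Problem~\ref{prb}.
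\end{theorem}

For control-affine systems with linear growth, \eqref{eq:int} follows from the integrability of the controls assumed in \cite[Theorem 4.4]{source}. If $D$ is null and $f(x,\cdot)$ is injective for each $x$, then (iii) says that $\alpha(t)=u(t,\omega(t))$. Flow matching applied to $\mathbb P$ then returns $u$ with zero loss.

Let $\operatorname{irr}(p)$ be the number of irrational coordinates of $p$. For a nondegenerate compact interval $W\subset(0,T)$, define the potential
\[
\Theta(c)=\int_W\operatorname{irr}(p_c(t))\,dt .
\]

\begin{proposition}[Descent Step]\label{prop:descent}
Suppose that $S$ is tame with a single piece $M\subseteq\R^n$. For every $Q\in\cP(\cC)$ and $\delta>0$ there is $Q'\in\cP(\cC)$ such that $P=\Pi_\#Q$ and $P'=\Pi_\#Q'$ satisfy
\begin{enumerate}
\item[(a)] $(e_t)_\#P'=(e_t)_\#P$ for all $t\in I\setminus W$;
\item[(b)] $\dd(P',P)\le\delta$ and $\int\Lambda\,dP'\le\int\Lambda\,dP+\delta$;
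\item[(c)] $\int\Theta\,dQ'\le\int\Theta\,dQ-\cR_W(P)+\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cA=\cC\times[0,1]^2$ and $\hat Q=Q\otimes\mathrm{Leb}$. For $a\in\cA$, the symbols $\Pi(a)$, $\omega_a$ and $p_a$ refer to its code. Proposition~\ref{prop:exchange} gives a Borel map $(t,a)\mapsto J_ta$ such that, for almost every $t\in W$,
\begin{equation}\label{eq:J}
(J_t)_\#\hat Q=\hat Q,\qquad J_tJ_ta=a\ \text{ and }\ \omega_{J_ta}(t)=\omega_a(t)\quad\text{for $\hat Q$-a.e.\ }a .
\end{equation}
Let $G$ be the set of $(t,a)$ for which $\omega_a$ and $\omega_{J_ta}$ meet at time $t$ and are differentiable there with different derivatives. Put $g(t)=\hat Q\{a:(t,a)\in G\}$. The same proposition gives $\int_Wg\,dt\ge\cR_W(P)$.

\smallskip\noindent\emph{Step 1: a time grid.}
Call an interior point $r$ of $W$ \emph{good} if \eqref{eq:J} holds at $r$ and, as $h\downarrow0$,
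\begin{equation}\label{eq:good}
\frac1h\int_r^{r+h}g(t)\,dt\to g(r),\qquad
\frac1h\int_r^{r+h}\!\int_\cA\rho\big(\Pi(J_ta),\Pi(J_ra)\big)\,d\hat Q(a)\,dt\to0 .
\end{equation}
Almost every $r$ is good. For the second limit, apply Lebesgue's differentiation theorem to the distances from $\Pi\circ J_t$ to a countable dense subset of the separable metric space $L^1(\hat Q;\Omega)$.

Let $K\ge1$ and $\lambda=|W|/(K+1)$. Consider the grids $r_i=\min W+s+(i-1)\lambda$, $1\le i\le K+1$, with $s\in(0,\lambda)$. The mean over $s$ of $\lambda\sum_{i\le K}g(r_i)$ is at least $\int_Wg\,dt-\lambda$. We can therefore fix $s$ so that every $r_i$ is good and
\begin{equation}\label{eq:grid}
\lambda\sum_{i=1}^Kg(r_i)\ge\cR_W(P)-\lambda .
\end{equation}
We also have
\begin{equation}\label{eq:junc}
\lambda\sum_{i=1}^K Q\{c\text{ has a junction in }[r_i,r_{i+1})\}\le\vartheta(\lambda):=\int\min\{\lambda k(c),T\}\,dQ(c).
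\end{equation}
By dominated convergence, $\vartheta(\lambda)\to0$ as $\lambda\to0$. Fix $K$ so large that
\begin{equation}\label{eq:K}
(2d+2)\lambda+\vartheta(\lambda)<\delta .
\end{equation}

\smallskip\noindent\emph{Step 2: detours that preserve all marginals.}
Let $0<h<\lambda$. Take independent random variables $a_0\sim\hat Q$ and $s_i$ uniform on $(r_i,r_i+h)$, $1\le i\le K$. Define
\[
b_i=J_{r_i}a_{i-1},\qquad a_i=J_{s_i}b_i .
\]
Conditionally on $(s_1,\dots,s_K)$, each $a_i$ and each $b_i$ has law $\hat Q$. Form a random code $c$ that follows $a_0$ on $[0,r_1)$, then $b_i$ on $[r_i,s_i)$ and $a_i$ on $[s_i,r_{i+1})$ for $1\le i\le K$, and finally $a_K$ on $[r_{K+1},T]$. Its junctions are the $r_i$, the $s_i$, and those inherited from the pieces followed. By \eqref{eq:J}, it is almost surely a code.

For each $t$, the variable $p_c(t)$ has the same law as $p_{a_0}(t)$. Hence all time marginals, and the expectations of $\Lambda\circ\Pi$ and $\Theta$, are the same for $c$ as under $Q$.

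Since $a_{i-1}=J_{r_i}b_i$ and $b_i$ is independent of $s_i$, \eqref{eq:good} gives $\E\rho(\Pi(a_i),\Pi(a_{i-1}))\to0$ as $h\to0$. The integrals of $|\dot\omega_{b_i}|$ and $|\dot\omega_{a_0}|$ over $[r_i,r_i+h]$ tend to zero in probability, because the laws of $b_i$ and $a_0$ do not depend on $h$. As $K$ is fixed and $\omega_c(0)=\omega_{a_0}(0)$, it follows that
\begin{equation}\label{eq:close}
\E\rho(\Pi(c),\Pi(a_0))\to0\qquad(h\to0).
\end{equation}

\smallskip\noindent\emph{Step 3: each crossing supplies a free coordinate.}
Let $H$ be the random set of indices $i\le K$ for which $(s_i,b_i)\in G$ and $a_i$ has no junction in $[r_i,r_{i+1})$. By \eqref{eq:good}--\eqref{eq:junc},
\begin{equation}\label{eq:H}
\liminf_{h\to0}\,(\lambda-h)\,\E|H|\ge\cR_W(P)-\lambda-\vartheta(\lambda).
\end{equation}
Put $q_i=p_{a_i}(s_i)\in\R^n$. If $i\in H$, then $[s_i,r_{i+1})$ is a single arc of $c$. It has parameter $q_i$ and length at least $\lambda-h$.

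Let $\mathcal G_i=\sigma(a_0,s_1,\dots,s_i)$. Then $b_i$ is $\mathcal G_{i-1}$-measurable, $s_i$ is independent of $\mathcal G_{i-1}$, and $q_i$ is a Borel function of $(b_i,s_i)$. For $1\le l\le n$, let $A_{i,l}$ be the countable set of atoms of the conditional law of the coordinate $q_{i,l}$ given $\mathcal G_{i-1}$.

If $i\in H$, then $\omega_{a_i}=S^\omega(q_i)$ near $s_i$. The function $S^\omega(q_i)-\omega_{b_i}$ thus vanishes at $s_i$ with nonzero derivative, so $s_i$ is an isolated zero. A function on $I$ has at most countably many isolated zeros. If in addition $q_i\in\prod_lA_{i,l}$, then $s_i$ lies in a countable set determined by $\mathcal G_{i-1}$, which has probability zero. Therefore, almost surely, for each $i\in H$ there is a least index $l_i$ such that
\[
y_i:=q_{i,l_i}\notin A_{i,l_i}.
\]
For every $l$ and every $\mathcal G_{i-1}$-measurable real variable $Y$,
\begin{equation}\label{eq:free}
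\Pr\{i\in H,\ l_i=l,\ q_{i,l}=Y\}=0 .
\end{equation}
Indeed, given $\mathcal G_{i-1}$, this event is empty if $Y\in A_{i,l}$ and is null otherwise. In particular, $y_i$ is almost surely irrational.

Now fix a nonempty value of $H$, values of $(l_i)_{i\in H}$, and a definable null set $N\subset\R^H$, with coordinates in increasing order. On the event that these values occur,
\begin{equation}\label{eq:avoid}
(y_i)_{i\in H}\notin N\quad\text{almost surely.}
\end{equation}
This follows from (O1) and \eqref{eq:free}, since $q_j$ is $\mathcal G_{i-1}$-measurable for $j<i$.

\smallskip\noindent\emph{Step 4: making the free coordinates rational.}
Let $z$ be the vector listing the junctions of $c$ in $(r_1,r_{K+1})$ and the parameters of its arcs in $[r_1,r_{K+1})$. The \emph{pattern} of an outcome consists of:
\begin{itemize}
\item the number of these arcs;
\item the positions in $z$ and the values of all rational parameter coordinates;
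\item the set $H$, the indices $l_i$, and the positions in $z$ of the coordinates $y_i$, for $i\in H$.
\end{itemize}
There are countably many patterns. Fix one with $|H|>2d$. Let $Z$ be the set of all vectors that describe a code on $[r_1,r_{K+1}]$ with this number of arcs and with the listed rational coordinates at the listed values. The interior junctions and the other coordinates may vary. The set $Z$ is definable. So are the map $e:Z\to\R^{2d}$ giving the states at times $r_1$ and $r_{K+1}$, and the coordinate projection $y:Z\to\R^H$.

Apply Proposition~\ref{prop:rational} to $(Z,e,y)$. Its exceptional set $N$ depends only on the pattern, so \eqref{eq:avoid} applies. Almost surely on this pattern, there are therefore $z'\in Z$ arbitrarily close to $z$ such that $e(z')=e(z)$ and at least $|H|-2d$ coordinates of $y(z')$ are rational.

Replacing $z$ by $z'$ gives a code $c'$ with $\omega_{c'}=\omega_c$ outside $W$. The value of $\operatorname{irr}$ increases on no arc. It decreases on at least $|H|-2d$ arcs, each of length at least $\lambda-h$ in $c$. For $z'$ close enough to $z$, we thus have
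\begin{equation}\label{eq:new}
\begin{gathered}
\rho(\Pi(c'),\Pi(c))\le\lambda,\qquad \Lambda(\Pi(c'))\le\Lambda(\Pi(c))+\lambda,\\
\Theta(c')\le\Theta(c)-(\lambda-h)(|H|-2d)+\lambda .
\end{gathered}
\end{equation}
If $|H|\le2d$, these properties hold with $c'=c$. They are Borel conditions on the outcome and on $c'$, so measurable selection makes $c'$ a random code.

Let $Q'$ be its law. Property (a) follows from Step 2. For small $h$, (b) follows from Step 2 and \eqref{eq:new}, since $\lambda<\delta$. Taking expectations in the last line of \eqref{eq:new} and using \eqref{eq:H} and \eqref{eq:K} gives (c) for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal X_0$ be the set of laws $P=\Pi_\#Q$, $Q\in\cP(\cC)$, such that $(e_t)_\#P=\mu_t$ for $t\in D$ and $\int\Lambda\,dP<\Lambda_0+\varepsilon$. It contains $S_\#\gamma$. Its closure $\mathcal X$ in $(\cP(\Omega),\dd)$ is a nonempty complete metric space. Every element of $\mathcal X$ satisfies (i), because $e_t$ is continuous. It also satisfies $\int\Lambda\,dP\le\Lambda_0+\varepsilon$, because $\Lambda$ is continuous and nonnegative.

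Fix a nondegenerate compact interval $W\subset(0,T)\setminus D$ and $\eta>0$. By Proposition~\ref{prop:loss}, the set $\{\cR_W<\eta\}$ is open in $\mathcal X$. We show that it is dense.

Let $P=\Pi_\#Q\in\mathcal X_0$ and $0<\delta<1$. Each code uses finitely many pieces $M_j$. We can therefore write $Q=(1-\beta)Q_0+\beta Q^*$, where $\beta\le\delta$ and $Q_0$ uses only $M_1,\dots,M_{j_0}$. The maps $p\mapsto(j,p,0,\dots,0)$ identify the disjoint union of these pieces with one definable subset of some $\R^n$. Apply Proposition~\ref{prop:descent} repeatedly on this set, with tolerance $2^{-k}\delta$ in passing from $Q_{k-1}$ to $Q_k$. Since $0\le\Theta\le nT$, summing (c) gives
\[
\sum_{k\ge0}\cR_W(\Pi_\#Q_k)\le nT+\delta .
\]
Choose $k$ with $\cR_W(\Pi_\#Q_k)\le\delta$, and put $P'=\Pi_\#((1-\beta)Q_k+\beta Q^*)$. The marginals of $P'$ and $P$ agree on $D$, and
\[
\dd(P',P)\le\delta,\qquad \int\Lambda\,dP'\le\int\Lambda\,dP+\delta,\qquad \cR_W(P')\le(1+T)\delta .
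\]
For small $\delta$, we have $P'\in\mathcal X_0$ and $\cR_W(P')<\eta$. This proves density.

By Baire's theorem there is $\mathbb P\in\mathcal X$ with $\dd(\mathbb P,S_\#\gamma)<\varepsilon$ such that $\cR_W(\mathbb P)=0$ for every such $W$ with rational endpoints. These intervals cover $(0,T)\setminus D$. Proposition~\ref{prop:loss} therefore gives a Borel field $v$ with $\dot\omega(t)=v(t,\omega(t))$ almost everywhere on $(I\setminus D)\times\Omega$. In particular, $v(t,x)\in f(x,U)$ for $d\tilde\mu_t\,dt$-almost every $(t,x)$ with $t\notin D$. By measurable selection there is a Borel map $u:I\times\Rd\to U$ with $f(x,u(t,x))=v(t,x)$ at almost all these points. This is (iii).

Finally, let $D$ be null and $\varphi\in C_c^\infty((0,T)\times\Rd)$. By (iii) and the chain rule, $\mathbb P$-almost surely
\[
\int_I\big[\partial_t\varphi(t,\omega(t))+\langle\nabla\varphi(t,\omega(t)),f(\omega(t),u(t,\omega(t)))\rangle\big]\,dt=0 .
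\]
Since $\int\Lambda\,d\mathbb P<\infty$, we may integrate in $\mathbb P$ and apply Fubini's theorem. Thus $\tilde\mu_t$ solves \eqref{eq:ce}.
\end{proof}

For analytic systems, the theorem can be applied without choosing an interpolation map.

\begin{corollary}[Analytic Systems with Initial and Terminal Constraints]\label{cor:analytic}
Let $U$ be nonempty, compact and semialgebraic, for instance a finite set or a sphere. Let $f$ be analytic near $\Rd\times U$, with $|f(x,u)|\le C(1+|x|)$ on $\Rd\times U$. Suppose that $\mu_0,\mu_T\in\cP(\Rd)$ have a coupling $\pi$ such that $\pi$-almost every pair is joined in time $T$ by a piecewise constant $U$-valued control. Then \eqref{eq:ce} has a solution from $\mu_0$ to $\mu_T$ for some $U$-valued Borel feedback.
\end{corollary}

\begin{proof}
Let $S(x,u)$ be the pair with initial state $x$ and constant control $u$. The flows are complete and depend analytically on $(t,x,u)$. Hence $S$ is tame, with pieces (unit cube)$\times U$. The associated map $\Pi$ is tame, and its range contains every pair with piecewise constant control. Select measurably a code with endpoints $(x_0,x_T)$ for $\pi$-almost every such pair, and let $\gamma$ be its law. Since $\Lambda\le CT$, Theorem~\ref{thm:main} applies to $\Pi$ and $\gamma$ with $D=\{0,T\}$.
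\end{proof}

The number of switches need not be bounded, and $x_T$ may lie on the boundary of the reachable set from $x_0$.

\begin{corollary}[Bang-Bang Feedback]\label{cor:bang}
Let $f(x,u)=Ax+Bu$. If \eqref{eq:ce} has a solution from $\mu_0$ to $\mu_T$ with a Borel feedback in $[-1,1]^m$, then it has one with a Borel feedback in $\{-1,1\}^m$.
\end{corollary}

\begin{proof}
The superposition principle gives a coupling concentrated on pairs that are joined in time $T$ by controls in $[-1,1]^m$. Halkin's theorem \cite{halkin} states that every such pair is joined in the same time by a piecewise constant control in $\{-1,1\}^m$. Apply Corollary~\ref{cor:analytic}.
\end{proof}

\section{Limits of Flow Matching without Convexity}

We now show that both restrictions in Theorem~\ref{thm:main} are needed.

\subsection{The set of matching times}

\begin{proposition}[Necessity of a Null Set]\label{prop:null}
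Let $\mu_t$ be the marginals of \eqref{eq:example}. If $\tilde\mu_t$ solves \eqref{eq:ce} for $f(x,u)=u$ and a Borel feedback in $\{-1,1\}$, then $D=\{t:\tilde\mu_t=\mu_t\}$ is Lebesgue-null.
\end{proposition}

\begin{proof}
For $\varphi\in C_c^1(\R)$, the functions $t\mapsto\int\varphi\,d\tilde\mu_t$ and $t\mapsto\int\varphi\,d\mu_t$ are Lipschitz and agree on $D$. Their derivatives therefore agree almost everywhere on $D$. Using a countable $C^1$-dense family, we find that for almost every $t\in D$,
\[
\int\varphi'(x)\,\big(u(t,x)-\tanh(tx)\big)\,d\mu_t(x)=0\qquad\text{for all }\varphi\in C_c^1(\R).
\]
A finite signed measure on $\R$ with zero derivative vanishes. Hence $u(t,x)=\tanh(tx)$ for $\mu_t$-almost every $x$, which is impossible. So $D$ is null.
\end{proof}

\subsection{Smooth interpolations}

In the next example two streams cross. One coordinate of the state stores infinitely many counters in its digits, so that the terminal law records how much mass used each route.

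\begin{theorem}[Failure for Smooth Systems]\label{thm:smooth}
Let $U=\{0,1\}$ and $T=5$. There are bounded $C^\infty$ vector fields $f_0,f_1$ on $\R^4$ and compactly supported $\mu_0,\mu_T\in\cP(\R^4)$ such that, for $f(x,u)=f_0(x)+uf_1(x)$:
\begin{enumerate}
\item[(i)] a random trajectory whose control is constant in time joins $\mu_0$ to $\mu_T$;
\item[(ii)] for no Borel feedback $u:I\times\R^4\to U$ does \eqref{eq:ce} have a solution joining $\mu_0$ to $\mu_T$.
\end{enumerate}
\end{theorem}

The interpolation in (i) is the family of constant-control trajectories, which is $C^\infty$ on the latent space $\R^4\times U$. It satisfies all the hypotheses of \cite[Theorems 4.1 and 4.4]{source}.

\begin{proof}
\emph{Step 1: the system.}
Let $F\subset[1,2]$ be compact, nowhere dense and of positive measure, with $1,2\in F$. A \emph{gap} is a bounded component of $\R\setminus F$. Put $L_n=2^{n+1}$ for $n\ge1$, so that $\sum_n1/L_n=1/2$. A \emph{word} is a possibly empty sequence $k=(k_1,\dots,k_\ell)$ of integers with $0\le k_j\le L_j$.

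There are countably many triples $(\Delta,B,k)$ with $\Delta$ a gap, $B$ a relatively open and closed subset of $F$, and $k$ a word. List them as $(\Delta_n,B_n,k^n)_{n\ge1}$, so that each triple occurs infinitely often and $k^n$ has length less than $n$. Choose pairwise disjoint nondegenerate compact intervals $V_n\subset\Delta_n$, with $V_n$ within distance $1/n$ of the right endpoint of $\Delta_n$. Let $\beta_n\ge0$ be smooth, supported in $V_n$, and of integral one.

We choose $\epsilon_0=1$ and $\epsilon_n>0$ recursively, subject to $(L_n+1)\epsilon_n\le\epsilon_{n-1}/2$. This condition implies
\begin{equation}\label{eq:tail}
\sum_{j>\ell}L_j\epsilon_j\le\epsilon_\ell/2 .
\end{equation}
For a word $k$ of length $\ell$, put $Y_k=\sum_{j\le\ell}k_j\epsilon_j+[0,\epsilon_\ell/2]$. Extending a word shrinks its interval, and distinct words of equal length have disjoint intervals.

Given $\epsilon_0,\dots,\epsilon_{n-1}$, choose $h_n\in C_c^\infty(\R^2;[0,1])$ equal to $1$ on $B_n\times Y_{k^n}$ and to $0$ on the rest of $F\times\bigcup_kY_k$, where $k$ runs over the words of the same length as $k^n$. Then take $\epsilon_n$ small enough that also $\epsilon_n\|\beta_n\otimes h_n\|_{C^n}\le2^{-n}$. The function
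\[
\phi(x_1,x_2,x_3)=\sum_{n\ge1}\epsilon_n\beta_n(x_1)h_n(x_2,x_3)
\]
is smooth and bounded. Let $\chi\ge0$ be smooth and bounded, with zero set $F$. The system is
\[
\dot x_1=u,\qquad \dot x_2=1-u,\qquad \dot x_3=u\,\phi(x_1,x_2,x_3),\qquad \dot x_4=u\,\chi(x_2)+(1-u)\chi(x_1).
\]

Let $C$ be the compact set of sums $\sum_{n\ge1}k_n\epsilon_n$ with integers $0\le k_n\le L_n$. The digits of $\xi\in C$ are unique and depend continuously on $\xi$. Denote them by $d_n(\xi)$. Let $\nu$ be the law under which they are independent and uniform on $\{0,\dots,L_n-1\}$, and let $C_0$ be its support. Take $s$ uniform on $F$ and, independently, $\xi\sim\nu$. With probability $1/2$ each,
\[
\text{start at }(-s,s,\xi,0)\text{ with }u\equiv1,\qquad\text{or start at }(s,-s,\xi,0)\text{ with }u\equiv0 .
\]
Let $\mu_0$ and $\mu_T$ be the endpoint laws, so that (i) holds. Under both, $x_4=0$. Moreover, $x_1\in[-2,-1]\cup F$ under $\mu_0$, and $x_1\in F\cup[3,4]$ under $\mu_T$.

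Now let $P\in\cP(\Omega)$ be \emph{any} law with these endpoint marginals, and write $(x,\alpha)$ for a pair drawn from it. Define compactly supported measures $\eta_0,\eta_1$ on $\R^3$ by
\[
\int\varphi\,d\eta_i=\E\int_I\mathbf 1_{\{\alpha(t)=i\}}\,\varphi(x_1(t),x_2(t),x_3(t))\,dt .
\]
Call a quantity \emph{determined} if it does not depend on $P$. We shall show that $\eta_0$ and $\eta_1$ are determined and are not mutually singular.

\smallskip\noindent\emph{Step 2: the counters.}
The coordinate $x_4$ is nondecreasing, so it vanishes identically. For almost every $t$, therefore, $\alpha=1$ implies $x_2\in F$ and $\alpha=0$ implies $x_1\in F$. In particular, while $x_1\notin F$, we have $\alpha=1$ and $x_2$ is a constant in $F$. Also, $x_1$ is nondecreasing and neither starts nor ends in a gap. So it either misses $V_n$ or crosses it completely, once.

Put $\sigma_n(t)=\int_0^t\beta_n(x_1)h_n(x_2,x_3)\dot x_1\,dt'\in[0,1]$. Then
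\begin{equation}\label{eq:digits}
x_3(t)=\sum_{n\ge1}\big(d_n(x_3(0))+\sigma_n(t)\big)\epsilon_n ,
\end{equation}
and the $n$th coefficient lies in $[0,L_n]$. We claim that $\sigma_n(T)\in\{0,1\}$, and argue by induction on $n$. While $x_1\in V_n$, each $\sigma_j$ with $j<n$ is constant and equals $0$ or $\sigma_j(T)$, hence is an integer. By \eqref{eq:tail} and \eqref{eq:digits}, $x_3$ stays in a single interval $Y_k$ with $k$ of the same length as $k^n$. So $h_n(x_2,x_3)$ is constantly $0$ or constantly $1$ during the crossing, and $\sigma_n(T)$ equals this value. If there is no crossing, $\sigma_n(T)=0$. This proves the claim. It follows that $x_3(T)\in C$ and
\[
\E\sigma_n(T)=\int d_n(x_3)\,d\mu_T-\int d_n(x_3)\,d\mu_0 ,
\]
which is determined.

\smallskip\noindent\emph{Step 3: the measures $\eta_i$ are determined.}
For $r\in\R$, let $\kappa_r$ be the law of $(x_2,x_3)$ at the first time that $x_1=r$, restricted to the event $\{x_1(0)<r\le x_1(T)\}$. The hitting time and the indicator of this event are left-continuous in $r$. Hence $r\mapsto\kappa_r$ is weakly left-continuous. The substitution $r=x_1(t)$ gives $\eta_1=dr\,\kappa_r$.

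Let $v_n=\min V_n$. By Step 2, $\kappa_{v_n}$ is carried by $F\times C$, and $\kappa_{v_n}(B_n\times Y_{k^n})=\E\sigma_n(T)$ is determined. Let $r^+$ be the right endpoint of a gap $\Delta$, and let $n\to\infty$ along the occurrences of a triple $(\Delta,B,k)$. Then $v_n\to r^+$ from the left, so $\kappa_{r^+}$ is carried by $F\times C$. The set $B\times(Y_k\cap C)$ is open and closed in $F\times C$, so its $\kappa_{r^+}$-measure is determined. These sets form a generating $\pi$-system that contains $F\times C$. Thus $\kappa_{r^+}$ is determined.

For $r\in\Delta$, the events defining $\kappa_r$ and $\kappa_{r^+}$ coincide, and $\alpha=1$ between the two hitting times. So $\kappa_r$ is obtained from $\kappa_{r^+}$ by the backward flow with $u=1$, and is determined. Since the gaps are dense in $[1,2]$, left-continuity determines $\kappa_r$ for all $r\in(1,2]$. For $r\le1$, the measure $\kappa_r$ is obtained from $\mu_0$ by the forward flow with $u=1$. For $r>2$, it is obtained from $\mu_T$ by the backward flow. Therefore $\eta_1$ is determined.

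For smooth $\varphi$ on $\R^3$, the chain rule gives
\[
\int\partial_2\varphi\,d\eta_0=\int\varphi\,d\mu_T-\int\varphi\,d\mu_0-\int(\partial_1\varphi+\phi\,\partial_3\varphi)\,d\eta_1 .
\]
Every smooth function has the form $\partial_2\varphi$, so $\eta_0$ is determined too.

\smallskip\noindent\emph{Step 4: the measures overlap.}
We may now compute $\eta_0$ and $\eta_1$ from the constant controls of Step 1. On $F\times F\times\R$,
\[
\eta_0=\frac{dx_1\,dx_2}{2|F|}\,\nu(dx_3),\qquad \eta_1=\frac{dx_1\,dx_2}{2|F|}\,\nu_{x_1,x_2}(dx_3),
\]
where $\nu_{x_1,x_2}$ is the law of the point with digits $d_n(\xi)+\sigma_n$, for $\xi\sim\nu$. By the induction in Step 2, $\sigma_n\in\{0,1\}$ depends only on $x_1$, $x_2$ and $d_1(\xi),\dots,d_{n-1}(\xi)$. The first $n$ new digits are therefore an injective function of the first $n$ old ones. Each word of length $n$ thus has $\nu_{x_1,x_2}$-probability at most $1/(L_1\cdots L_n)$, which gives $\nu_{x_1,x_2}|_{C_0}\le\nu$.

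The new point can lie outside $C_0$ only if $d_n(\xi)=L_n-1$ for some $n$. Hence $\nu_{x_1,x_2}(C_0)\ge1/2$. The restriction of $\eta_1$ to $F\times F\times C_0$ is therefore nonzero and is dominated by $\eta_0$.

Suppose that a feedback $u$ as in (ii) existed. The superposition principle would give a law $P$ with the required endpoint marginals and $\alpha(t)=u(t,x(t))$. Along its trajectories, $t=x_1+x_2$ and $x_4=0$. The control would be a Borel function of $(x_1,x_2,x_3)$, so $\eta_0$ and $\eta_1$ would be mutually singular. This is a contradiction.
\end{proof}

\section{Conclusion and Future Outlook}

For tame interpolations, the passage from open-loop transport to exact transport by feedback needs neither affine dynamics nor a convex control set. Separating trajectories takes the place of averaging their controls. For smooth interpolations the same passage can fail, even with two control values.

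Some \textbf{open questions} remain. We do not know whether Corollary~\ref{cor:analytic} holds with measurable controls in place of piecewise constant ones. Our proof establishes existence and does not give an algorithm. As in \cite{source}, the feedback is only Borel, and we do not claim that the closed-loop equation has a unique solution. Finally, the intermediate marginals may be singular, and it would be useful to know when densities can be retained.

\appendix
\section{Appendix}

Here we prove the three auxiliary statements used in Section 4.

\begin{proposition}[Properties of the Loss]\label{prop:loss}
The function $\cR_W$ is upper semicontinuous on $\cP(\Omega)$. If $\cR_W(P)=0$, there is a Borel field $v$ with $\dot\omega(t)=v(t,\omega(t))$ for $dt\otimes P$-almost every point of $W\times\Omega$.
\end{proposition}

\begin{proof}
Every Borel field is a limit in measure of bounded continuous fields, for the finite measure $d((e_t)_\#P)\,dt$. The infimum defining $\cR_W(P)$ can therefore be restricted to bounded continuous $w$. For such $w$ the inner integral is a bounded continuous function on $\Omega$. So $\cR_W$ is an infimum of continuous functions.

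If $\cR_W(P)=0$, a subsequence of a minimizing sequence satisfies $w_j(t,\omega(t))\to\dot\omega(t)$ almost everywhere. Set $v=\lim_jw_j$ where this limit exists, and $v=0$ elsewhere.
\end{proof}

\begin{proposition}[Exchange of Trajectories]\label{prop:exchange}
Let $Q\in\cP(\cC)$, $\cA=\cC\times[0,1]^2$ and $\hat Q=Q\otimes\mathrm{Leb}$. There is a Borel map $W\times\cA\ni(t,a)\mapsto J_ta\in\cA$ that satisfies \eqref{eq:J} for almost every $t\in W$. Moreover, the set $G$ of $(t,a)$ for which $\omega_a$ and $\omega_{J_ta}$ meet at $t$ and are differentiable there with different derivatives satisfies
\[
(dt\otimes\hat Q)(G)\ge\cR_W(\Pi_\#Q).
\]
\end{proposition}

\begin{proof}
We use the distributional transform \cite{rusch}. If a real random variable $V$ has distribution function $\Phi$ and $\xi$ is an independent uniform variable, then $\theta=\Phi(V-)+\xi\,(\Phi(V)-\Phi(V-))$ is uniform, and $V=\Phi^{-1}(\theta)$ almost surely. Here $\Phi^{-1}$ is the quantile function.

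Normalize $dt\otimes\hat Q$ to a probability on $W\times\cA$, and write $a=(c,\xi_1,\xi_2)$. Fix a Borel isomorphism $\iota:\Rd\to\R$, and put $z=(t,\omega_a(t))$ and $V=\iota(\dot\omega_a(t))$. Apply the transform conditionally on $z$, using $\xi_1$. This gives a uniform variable $\theta$, independent of $z$, with $V=\Phi_z^{-1}(\theta)$.

Since $\xi_2$ is independent of $(z,\theta)$, the conditional law of $(t,a)$ given $(z,\theta)$ is atomless. Identify $W\times\cA$ with $\R$ by a Borel isomorphism, and let $\theta'$ be the conditional distribution function of $(t,a)$ given $(z,\theta)$, evaluated at $(t,a)$. Then $\theta'$ is uniform and independent of $(z,\theta)$. Furthermore, $(t,a)=\Xi(z,\theta,\theta')$ almost surely, for the Borel map $\Xi$ given by the conditional quantile function. Thus $(z,\theta,\theta')$ are coordinates on $W\times\cA$ up to null sets.

In these coordinates, let $J$ replace $\theta$ by $\theta+\frac12$ modulo $1$. This is a measure-preserving involution that fixes $z$. It therefore has the form $(t,a)\mapsto(t,J_ta)$ almost everywhere. Fubini's theorem and testing on a countable generating algebra of $\cA$ give \eqref{eq:J} for almost every $t$.

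At almost every point outside $G$, the values of $\Phi_z^{-1}$ at $\theta$ and at $\theta+\frac12$ modulo $1$ agree. The number $\frac12$ lies between these two arguments, so monotonicity gives $V=\Phi_z^{-1}(\frac12)$. The Borel field $w(z)=\iota^{-1}(\Phi_z^{-1}(\frac12))$ thus equals $\dot\omega_a(t)$ almost everywhere outside $G$. Using it in the definition of $\cR_W$ proves the inequality.
\end{proof}

\begin{proposition}[Rational Coordinates in a Fiber]\label{prop:rational}
Let $Z$ be a definable set, and let $e:Z\to\R^r$ and $y:Z\to\R^k$ be definable, with $k>r$. There is a definable Lebesgue-null set $N\subset\R^k$ with the following property. If $z\in Z$ and $y(z)\notin N$, then every neighborhood of $z$ contains a point $z'\in Z$ such that $e(z')=e(z)$ and at least $k-r$ coordinates of $y(z')$ are rational.
\end{proposition}

\begin{proof}
Partition $Z$ as in (O2) for the maps $e$ and $y$. Let $N$ be the union of the images under $y$ of the pieces on which $y$ has rank less than $k$. It is definable. By the constant rank theorem it is a countable union of submanifolds of dimension less than $k$, so it is null.

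If $y(z)\notin N$, then $y$ is a submersion on the piece containing $z$. Within that piece, the fiber of $e$ through $z$ is a $C^1$ submanifold of codimension at most $r$. The restriction of $y$ to this fiber has rank at least $k-r$ at $z$. Some $k-r$ components of $y$ therefore define a submersion near $z$ from the fiber to $\R^{k-r}$. Submersions are open, so these components take a value in $\mathbb Q^{k-r}$ in every neighborhood of $z$ in the fiber.
\end{proof}

\end{document}
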